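\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\hp}{\widehat p}
\newcommand{\hi}{\widehat\imath}
\newcommand{\eps}{\varepsilon}
\newcommand{\ED}{\texttt{SlDB-ED}}
\newcommand{\RR}{\texttt{SlDB-RR}}
\DeclareMathOperator{\kl}{kl}

\title{\bfseries A Short Proof of the Expected Regret Bound\\ for Sleeping Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit dueling bandits with stochastic preferences and adversarial availabilities. Saha and Gaillard (2021) state an expected regret bound $O(\min\{\sum_j K\log T/\Delta(j-1,j),\,KT^{2/3}\})$ for their algorithm \ED. We give a one-page analysis of this algorithm whose only concentration tool is Hoeffding's inequality. It yields the sharper, order-optimal rate $\sum_{i<j}\log T/\Delta(i,j)$. The original statement cannot be proved verbatim: we show that its tuning $\alpha=4K$ loses a factor $K$, that adjacent gaps do not suffice in general, and that the worst-case regret of \ED{} is linear. With $\alpha=4$ and the gaps corrected, our analysis gives the whole statement as $T\to\infty$. For a round-robin rule, a still shorter argument gives both rates at every horizon, with $K\sqrt{T\log T}$ in place of $KT^{2/3}$.
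\end{abstract}

\section{Introduction}
In \emph{Dueling Bandits} \cite{Yue}, a learner repeatedly picks two of $K$ items and observes which one wins a noisy comparison. In the \emph{sleeping} version, introduced by Saha and Gaillard \cite{SG21}, an adversary decides which items are available in each round, and the learner competes with the best available item.

The main guarantee of \cite{SG21} is the expected regret theorem in its Sec.~5. Let $\Delta(i,j)$ be the preference gap between items $i$ and $j$, and $N_{ij}$ the number of their duels in $T$ rounds (see Sec.~\ref{sec:prob}). The theorem asserts that, as $T\to\infty$, \ED{} with parameter $\alpha=4K$ satisfies, for all $\eps_2,\dots,\eps_K\ge0$,
\begin{align}
\E[R_T]&\lesssim K^2+\sum_{i<j}\bigg(\frac{K\1\{\Delta(i,j)>\eps_j\}}{\Delta(i,j)^2}+\E[N_{ij}]\min\{\eps_j,\Delta(i,j)\}\bigg)+\sum_{j=2}^K\frac{K\log T}{\max\{\eps_j,g_j\}},\label{eq:A}\\
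\E[R_T]&\lesssim\min\bigg\{\sum_{j=2}^K\frac{K\log T}{g_j},\ KT^{2/3}\bigg\},\label{eq:B}
\end{align}
where $g_j=\Delta(j-1,j)_+$. Its proof pools the duels of each item against all better items. This takes a convexity argument, a divergence perturbation estimate, summation by parts and an integral lemma on gaps. We need none of these steps, because counting each pair separately already gives a better bound. Our contributions are the following.

\textbf{1.} We determine what has to be corrected in the statement (Sec.~\ref{sec:lb}). Both inequalities are false for $\alpha=4K$. Moreover, no algorithm achieves \eqref{eq:B} with adjacent gaps on all totally ordered matrices. From now on we therefore set
\begin{equation}\label{eq:g}
g_j:=\min_{i<j}\Delta(i,j)_+ .
\end{equation}
This is the original $g_j$ whenever $\Delta(i,j)\ge\Delta(j-1,j)>0$ for all $i<j$, as in Plackett--Luce models with distinct scores. The proof in \cite{SG21} uses monotonicity of the gaps tacitly.

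\textbf{2.} Our main result is a short finite-time analysis of \ED{} for every $\alpha\ge4$ (Thm.~\ref{thm:ed}). For $\alpha=4$ it gives \eqref{eq:A} and \eqref{eq:B} as $T\to\infty$ (Cor.~\ref{cor:main}). For $\alpha=4K$ it gives them with the unavoidable extra factor $K$ on the logarithmic terms.

\textbf{3.} The bounds are also described in \cite{SG21} as non-asymptotic. That reading requires a different algorithm, since \ED{} has linear worst-case regret. We prove it for a round-robin rule (Thm.~\ref{thm:rr}), with a factor $K$ on the $\E[N_{ij}]$ term of \eqref{eq:A}. No algorithm can avoid that factor.

\textbf{Related Works.}
\ED{} adapts RMED of Komiyama et al.\ \cite{RMED}, and its original analysis also draws on the sleeping bandit analysis of Kleinberg et al.\ \cite{KNS}. From \cite{RMED,SG21} we keep the idea of splitting the rounds according to whether the best item looks best. The $1/K$ argument in Case~2 of our proof is from \cite{SG21}, and the constant in Case~3 is the analogue of the exponential constant in \cite{RMED}.

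The round-robin rule is the sleeping version of \texttt{RR-DB}, which Saha and Gaillard \cite{SG22} analyze for a fixed item set. Playing the most uncertain pair of plausible winners also appears in \cite{Saha}. The $K^2$ dependence of \texttt{RR-DB} is suboptimal without sleeping, but it is the right order here. Gaillard, Saha and Dan \cite{GSD} already obtain $\widetilde O(\sqrt T)$ regret for sleeping duels, through internal regret and under a stronger transitivity assumption. For contextual duels, regression oracles give $\sqrt T$ bounds \cite{SK} and bounds in terms of the smallest gap \cite{SSSW}. We know of no later proof of \eqref{eq:A}.

\section{Problem Formulation}\label{sec:prob}
\textbf{Notations.} We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\lesssim$ hides universal constants only. The Bernoulli divergence obeys the standard bounds
\begin{equation}\label{eq:kl}
2(p-q)^2\le\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}.
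\end{equation}
We use $\sum_{n\ge1}e^{-cn}\le1/c$ for $c>0$ without comment.

\noindent\textbf{Setup.} An unknown matrix $\P\in[0,1]^{K\times K}$ satisfies $\P(i,j)+\P(j,i)=1$. Put $\Delta(i,j)=\P(i,j)-\frac12$. The items are totally ordered, and for the analysis we label them so that $\Delta(i,j)\ge0$ for $i<j$. As in \cite{SG21}, $\Delta(i,j)_+$ equals $\Delta(i,j)$ if this is nonzero, and $+\infty$ otherwise. In round $t$ the adversary reveals a nonempty $S_t\subseteq[K]$, which may depend on earlier rounds. The learner picks $x_t,y_t\in S_t$ and sees $x_t$ win with probability $\P(x_t,y_t)$.

Let $n_{ij}(t)$ count the duels between $i$ and $j$ before round $t$. Let $\hp_{ij}(t)$ be the fraction won by $i$ (or $\frac12$ if there were none), and $N_{ij}=n_{ij}(T+1)$. We draw in advance an i.i.d.\ sequence of outcomes for each pair, independently across pairs. If $\bar p_{ij}(n)$ is the fraction of the first $n$ outcomes won by $i$, then $\hp_{ij}(t)=\bar p_{ij}(n_{ij}(t))$. Hoeffding's inequality states that
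\begin{equation}\label{eq:hoef}
\Pr\big(\bar p_{ij}(n)\le\P(i,j)-x\big)\le e^{-2nx^2}\qquad(n\ge1,\ x\ge0).
\end{equation}

\noindent\textbf{Objective.} With $i_t^*=\min S_t$, the regret and the complexity of the instance are
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\frac{\Delta(i_t^*,x_t)+\Delta(i_t^*,y_t)}2\in\big[0,\tfrac12\big],\qquad H=\sum_{i<j}\frac1{\Delta(i,j)_+}.
\]
In Sec.~\ref{sec:ed} we assume, following \cite[Sec.~2]{SG21}, that every $S_t$ has a Condorcet winner. We mean this in the usual strict sense: $\Delta(i_t^*,j)>0$ for all other $j\in S_t$. Sec.~\ref{sec:rr} allows arbitrary ties.

\section{Lower Bounds}\label{sec:lb}
This section justifies our departures from the original statement. The upper bounds do not depend on it. We begin with a version of the lower bound of \cite{SG21} that holds for every matrix.

\begin{thm}[Lower bound for every $\P$]\label{thm:lb}
Let $a\in(0,1)$. Suppose an algorithm has $\E[R_T]=O(T^a)$ for each totally ordered matrix and each fixed sequence $(S_t)$. Then for every totally ordered $\P$ there is a sequence on which $\liminf_T\E[R_T]/\log T\ge(1-a)H/96$.
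\end{thm}

\begin{prop}[Limits of the original statement]\label{prop:neg}
Fix $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\P(i,j)=1$ for all $i<j$ and $S_t$ cycles through all pairs, then \ED{} (Alg.~\ref{alg:ed}) has $\liminf_T\E[R_T]/\log T\ge\alpha K(K-1)/16$.
\item[(b)] There is $c>0$ such that, for every large $T$, \ED{} has $\E[R_T]\ge cT$ on an instance with $K=3$ and $\Delta(1,3)\ge\Delta(1,2)=\Delta(2,3)>0$.
\item[(c)] Fix $K\ge3$. If an algorithm has $\E[R_T]\le\lambda\sum_{i<j}\E[N_{ij}]\Delta(i,j)+O(\log T)$ uniformly over instances, then $\lambda\ge(K-2)/3$.
\end{enumerate}
\end{prop}

The proofs are in Appendix~\ref{app:lb}.

\begin{rem}[Consequences for \eqref{eq:A} and \eqref{eq:B}]
Taking $\Delta(1,2)=\Delta(2,3)=\frac12$ and $\Delta(1,3)$ small in Thm.~\ref{thm:lb} rules out adjacent gaps.

In (a) with $\alpha=4K$, the regret has order at least $K^3\log T$, while $K^2\log T$ is claimed. The pooling argument of \cite{SG21} counts evidence against an item from all opponents, whereas the algorithm counts only the available ones.

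By (b), no tuning of $\alpha$ makes the $KT^{2/3}$ bound uniform over instances. By (c), applied to \eqref{eq:A} with all $\eps_j=\frac12$, any version of \eqref{eq:A} valid at all horizons needs a factor of order $K$ on the $\E[N_{ij}]$ term.
\end{rem}

\section{\ED: A Short Expected Regret Analysis}\label{sec:ed}
Alg.~\ref{alg:ed} is \ED{} with one exploratory duel per pair, the setting $t_0=1$ of the original theorem. Ties in $\arg\min$ and $\arg\max$ are broken by any fixed rule.

\begin{algorithm}[h]
\caption{\ED{} \cite{SG21}, round $t$, with parameter $\alpha$}\label{alg:ed}
\begin{algorithmic}[1]
\STATE If two distinct items of $S_t$ have never met, play them and end the round (\emph{exploration}).
\STATE For $i\in S_t$, let $\cB_i=\{j\in S_t\setminus\{i\}:\hp_{ij}(t)\le\frac12\}$ and $\cI_i=\sum_{j\in\cB_i}n_{ij}(t)\kl(\hp_{ij}(t),\frac12)$.
\STATE Let $\hi=\arg\min_{i\in S_t}\cI_i$ and $\cC_t=\{i\in S_t:\cI_i-\cI_{\hi}\le\alpha\log t\}$.
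\STATE Draw $x_t$ uniformly from $\cC_t$.
\STATE If $\hi\in\cB_{x_t}$ or $\cB_{x_t}=\emptyset$, take $y_t=\hi$. Otherwise take $y_t=\arg\max_{j\in S_t\setminus\{x_t\}}\hp_{jx_t}(t)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Main ideas.} We use two properties of the non-exploration rounds.
\begin{itemize}
\item[(F1)] \emph{If $\cB_i=\emptyset$, then $y_t=\hi=i$ and $\cI_{\hi}=0$.} Indeed, every other $j\in S_t$ has $\hp_{ji}(t)<\frac12$, so $i\in\cB_j$ and $\cI_j>0=\cI_i$.
\item[(F2)] \emph{If $\cB_{x_t}\ne\emptyset$, then $y_t\in\cB_{x_t}$.} This holds in both branches of line~5.
\end{itemize}
If the best item looks best, it takes part in the duel, and we charge the regret to that pair. If it does not look best but is still in $\cC_t$, a wrong estimate is resampled with probability at least $1/K$. Finally, it can be missing from $\cC_t$ only before a random time of finite mean.

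\begin{thm}[Expected regret of \ED]\label{thm:ed}
Let $\alpha\ge4$ and suppose every $S_t$ has a Condorcet winner. For all $T\ge1$,
\[
\E[R_T]\le K^2+A_\alpha+\sum_{i<j}\frac{2K}{\Delta(i,j)_+^2}+\sum_{i<j}\min\bigg\{\E[N_{ij}]\Delta(i,j),\ \frac{\alpha\log T}{\Delta(i,j)_+}\bigg\},
\]
where $A_\alpha=\sum_{i=1}^K\prod_{j:\Delta(i,j)>0}\big(2/\Delta(i,j)\big)^{4/\alpha}$.
\end{thm}

\begin{proof}
There are at most $\binom K2$ exploration rounds. Call any other round \emph{corrective} if it plays a pair $\{i,j\}$ with $\Delta(i,j)>0$ and $\hp_{ij}(t)\le\frac12+\frac12\Delta(i,j)$. A pair is played at most once at each value of its counter. By \eqref{eq:hoef}, the expected number of corrective rounds is therefore at most
\[
\sum_{i,j:\,\Delta(i,j)>0}\ \sum_{n\ge1}e^{-n\Delta(i,j)^2/2}\le D:=\sum_{i<j}\frac2{\Delta(i,j)_+^2}.
\]
Now consider a non-exploration round $t$, and write $i=i_t^*$.

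\smallskip\noindent\textbf{Case 1 ($\cB_i=\emptyset$).} By (F1), $y_t=i$. The round costs nothing unless $x_t=j\ne i$, and then it costs $\Delta(i,j)/2$. If it is not corrective, then $j\in\cC_t$ and \eqref{eq:kl} give
\[
\alpha\log T\ge\cI_j\ge n_{ij}(t)\kl\big(\hp_{ji}(t),\tfrac12\big)\ge n_{ij}(t)\Delta(i,j)^2/2.
\]
Since $n_{ij}(t)\ge1$, the pair has at most $\min\{N_{ij},\,2\alpha\log T/\Delta(i,j)^2\}$ such rounds. The non-corrective rounds of this case thus contribute at most the last sum in the theorem.

\smallskip\noindent\textbf{Case 2 ($\cB_i\ne\emptyset$ and $i\in\cC_t$).} Given the past and $S_t$, we have $x_t=i$ with probability at least $1/K$. Then $y_t\in\cB_i$ by (F2), so the round is corrective. Hence this case occurs at most $KD$ times in expectation.

\smallskip\noindent\textbf{Case 3 ($i\notin\cC_t$).} For each pair with $\Delta(i,j)>0$, define
\[
Z_{ij}=\sup_{n\ge1}\ n\kl\big(\bar p_{ij}(n),\tfrac12\big)\,\1\big\{\bar p_{ij}(n)\le\tfrac12\big\}.
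\]
In this case $\alpha\log t<\cI_i\le\sum_jZ_{ij}$, that is, $t<\prod_je^{Z_{ij}/\alpha}$. This product therefore bounds the number of such rounds with best item $i$.

Fix a pair and write $\Delta=\Delta(i,j)$. If $Z_{ij}>z\ge0$, then \eqref{eq:kl} gives $\bar p_{ij}(n)<\frac12-\sqrt{z/(4n)}$ for some $n$. So \eqref{eq:hoef} yields
\[
\Pr(Z_{ij}>z)\le\sum_{n\ge1}e^{-2n\Delta^2-z/2}\le\frac{e^{-z/2}}{\Delta^2},
\qquad
\E\big[e^{Z_{ij}/4}\big]\le\int_0^\infty\min\Big\{1,\frac1{u^2\Delta^2}\Big\}\,du=\frac2\Delta.
\]
By Jensen's inequality, $\E[e^{Z_{ij}/\alpha}]\le(2/\Delta)^{4/\alpha}$. The $Z_{ij}$ are independent, so this case occurs at most $A_\alpha$ times in expectation.

\smallskip
Every round costs at most $\frac12$. The exploration rounds, the corrective rounds and Cases 2 and 3 together cost at most $\frac12\big(\binom K2+D+KD+A_\alpha\big)\le K^2+KD+A_\alpha$ in expectation.
\end{proof}

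\begin{cor}[The theorem of \cite{SG21}, corrected]\label{cor:main}
Suppose every $S_t$ has a Condorcet winner, and let $g_j$ be as in \eqref{eq:g}. Then \ED{} with $\alpha=4$ satisfies \eqref{eq:A} and \eqref{eq:B} for all $\eps_2,\dots,\eps_K\ge0$ and all $T\ge T_0$, where $T_0$ depends only on $\P$ and $\max_j\eps_j$.
\end{cor}

\begin{proof}
Assume some gap is nonzero, since otherwise $R_T=0$. In the minimum of Thm.~\ref{thm:ed}, choose the first entry when $\Delta(i,j)\le\eps_j$. It equals $\E[N_{ij}]\min\{\eps_j,\Delta(i,j)\}$. Otherwise $\Delta(i,j)\ge\max\{\eps_j,g_j\}$, and we choose the second entry. For each $j$ there are fewer than $K$ such $i$, so these entries total at most $\alpha$ times the last sum of \eqref{eq:A}. That sum tends to infinity, so it eventually exceeds the remaining terms of Thm.~\ref{thm:ed}, which depend only on $\P$. This proves \eqref{eq:A}. Taking all $\eps_j=0$ and using $\log T=o(T^{2/3})$ gives \eqref{eq:B}.
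\end{proof}

\begin{rem}[Choice of $\alpha$]
For $\alpha=4$ the leading term is at most $4H\log T$, which has the order of the lower bound in Thm.~\ref{thm:lb}. The additive constant $A_4$ can be exponential in $K$. For the original $\alpha=4K$, each nonempty product in $A_\alpha$ is at most $\max_j2/\Delta(i,j)_+$ over $j>i$, so $A_{4K}\le K+2H$. The leading term is then $4KH\log T$, and Prop.~\ref{prop:neg}(a) shows that the factor $K$ cannot be removed.
\end{rem}

\section{\RR: Both Rates at Every Horizon}\label{sec:rr}
\textbf{Main ideas.} Alg.~\ref{alg:rr} follows \texttt{RR-DB} \cite{SG22}, but recomputes its candidates inside $S_t$ in every round. The pair it plays has the widest confidence interval among the candidates. This one width bounds every gap between candidates, and hence also the regret of the round.

\begin{algorithm}[h]
\caption{\RR, round $t$}\label{alg:rr}
\begin{algorithmic}[1]
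\STATE Let $c_{ij}(t)=\sqrt{2\log t/n_{ij}(t)}$, with $c_{ij}(t)=\infty$ if $n_{ij}(t)=0$.
\STATE Let $\cC_t=\{i\in S_t:\hp_{ij}(t)+c_{ij}(t)\ge\frac12\text{ for all }j\in S_t\setminus\{i\}\}$.
\STATE If $|\cC_t|\ge2$, play two distinct items $i,j\in\cC_t$ with the smallest $n_{ij}(t)$.
\STATE If $\cC_t=\{i\}$, play $(i,i)$. If $\cC_t=\emptyset$, play any available pair.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Expected regret of \RR]\label{thm:rr}
For all $T\ge1$ and all $\eps_2,\dots,\eps_K\ge0$,
\begin{align}
\E[R_T]&\le K^2+4K\sqrt{T\log T},\label{eq:rr1}\\
\E[R_T]&\le K^2+K\sum_{i<j}\E[N_{ij}]\min\{\eps_j,\Delta(i,j)\}+\sum_{j=2}^K\frac{8K\log T}{\max\{\eps_j,g_j\}}.\label{eq:rr2}
\end{align}
If no two items are tied, then also $\E[R_T]\le K^2+16H\log T$.
\end{thm}

\begin{proof}
By \eqref{eq:hoef} and a union bound over pairs and counter values, the probability that $|\hp_{ij}(t)-\P(i,j)|>c_{ij}(t)$ for some $i\ne j$ is at most $\binom K2\cdot t\cdot2t^{-4}\le K^2t^{-3}$. Discard these rounds and the first duel of each pair of distinct items. Their expected cost is at most $\frac12\big(K^2\sum_tt^{-3}+K^2/2\big)\le K^2$.

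In any remaining round $i_t^*\in\cC_t$, so $r_t=0$ if $|\cC_t|=1$. Otherwise put $n=n_{x_ty_t}(t)\ge1$ and $L=8\log T$. For all distinct $a,b\in\cC_t$,
\begin{equation}\label{eq:key}
\Delta(a,b)=\tfrac12-\P(b,a)\le\hp_{ba}(t)+c_{ba}(t)-\P(b,a)\le2c_{ba}(t)\le\sqrt{L/n}.
\end{equation}
In particular $r_t\le\sqrt{L/n}$. Each pair is played at most once at each value of $n$, and $\sum_{1\le n\le M}\sqrt{L/n}\le2\sqrt{LM}$. Thus the pair $i<j$ costs at most $2\sqrt{LN_{ij}}$. Since $\sum_{i<j}N_{ij}\le T$, Cauchy--Schwarz gives \eqref{eq:rr1}. Without ties, \eqref{eq:key} also gives $n\le L/\Delta(i,j)^2$ when this pair is played. It then costs at most $2L/\Delta(i,j)$, which proves the last claim.

For \eqref{eq:rr2}, charge $\Delta(i,j)/2$ to each played item $j\ne i$, where $i=i_t^*$. Fix $j$ and its opponent, and put $\gamma=\max\{\eps_j,g_j\}$. If $\Delta(i,j)>\eps_j$, then $\gamma\le\Delta(i,j)\le\sqrt{L/n}$. Such charges have $n\le L/\gamma^2$, so they total at most $L/\gamma$. For each $i$ with $\Delta(i,j)\le\eps_j$, the charge occurs at most $N_{ij}$ times, because $1\le n\le n_{ij}(t)\le N_{ij}$. Summing over $j$ and its fewer than $K$ opponents gives \eqref{eq:rr2}.
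\end{proof}

\begin{rem}[The non-asymptotic form of \eqref{eq:B}]
If $T\le K^3$, then $R_T\le T\le KT^{2/3}$. If $T>K^3$, then \eqref{eq:rr1} gives $\E[R_T]\lesssim KT^{2/3}$. Taking all $\eps_j=0$ in \eqref{eq:rr2} gives the logarithmic rate plus $K^2$. Without ties $g_j\le\frac12$, so the $K^2$ is absorbed and \eqref{eq:B} holds for every $T\ge2$.
\end{rem}

\section{Conclusion and Perspective}
An adversary who controls availability can force the learner to pay for each pair separately. A pair-by-pair analysis therefore loses nothing, and it replaces the pooling argument of \cite{SG21} by three counts. The same viewpoint gives a round-robin rule with logarithmic and square-root guarantees at all horizons.

\textbf{Future Works.} The rate $H\log T$ is optimal against the hardest availability sequence. It would be interesting to find an equally short analysis that attains the optimal rate for each individual sequence.

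\appendix
\section{Appendix for Sec.~\ref{sec:lb}}\label{app:lb}
We use two textbook facts \cite[Lem.~15.1 and Thm.~14.2]{LS}. Fix an algorithm and a sequence $(S_t)$. The divergence between the laws of the $T$-round history under $\P$ and $\Q$ is $d=\sum_{i<j}\E_{\P}[N_{ij}]\kl(\P(i,j),\Q(i,j))$. Every event $F$ of that history satisfies $\Pr_{\P}(F^c)+\Pr_{\Q}(F)\ge\frac12e^{-d}$.

\subsection{Proof of Thm.~\ref{thm:lb}}
We apply the change of measure of Lai and Robbins \cite{LR} to pairs that can be reversed one at a time. Assume $H>0$. For $U\subseteq[K]$, let $G=\{(i,j):i\in U,\ j\notin U,\ \Delta(i,j)>0\}$. For a uniformly random $U$, the sum $\sum_{(i,j)\in G}1/\Delta(i,j)$ has mean $H/4$. Fix $U$ for which it is at least $H/4$, and let $S_t$ cycle through $G$.

Fix $(i,j)\in G$ and write $\Delta=\Delta(i,j)$. Let $\Q(i,j)=\frac12-\frac\Delta2$, and let $\Q$ agree with $\P$ on the rest of $G$. These entries respect the order that lists $U\setminus\{i\}$, then $j$, then $i$, then the remaining items. Fill in the other entries, which are never observed, according to this order. By \eqref{eq:kl}, $d\le12\Delta^2\E_{\P}[N_{ij}]$.

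Let $m=\Omega(T)$ be the number of rounds with $S_t=\{i,j\}$, and let $F$ be the event that $(i,i)$ is played in at least half of them. The regret is at least $m\Delta/4$ on $F^c$ under $\P$, and also on $F$ under $\Q$. Hence $\frac12e^{-d}=O(T^{a-1})$, so
\[
\E_{\P}[N_{ij}]\ge\frac{(1-a)\log T-O(1)}{12\Delta^2}.
\]
Each of these duels costs $\Delta/2$. Summing over $G$ proves the claim. \qed

\subsection{Proof of Prop.~\ref{prop:neg}}
\textbf{(a)} A non-exploration round with $S_t=\{i,j\}$, $i<j$, has $\cI_i=0$ and $\cI_j=n_{ij}(t)\log2$. If $t\ge\sqrt T$ and $n_{ij}(t)\le\frac\alpha2\log T$, then $j\in\cC_t$, and $(j,i)$ is played with probability $\frac12$. The pair is offered $\Omega(T)$ times after round $\sqrt T$, so $N_{ij}\ge\frac\alpha2\log T$ with probability tending to one. Each duel costs $\frac14$, and there are $\binom K2$ pairs.

\medskip\noindent\textbf{(b)} As regret is nondecreasing in $T$, we may take $T=3m$. First let $\P(1,2)=\P(2,3)=\frac12$ and $\P(1,3)=1$. Offer $\{1,2\}$, then $\{2,3\}$, then $\{1,2,3\}$, for $m$ rounds each. Consider three events, each required of both fair pairs:
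\begin{itemize}
\item[$E_1$:] $n\kl(\bar p_{ij}(n),\frac12)\le\alpha\log(m/2)-\log2$ for all $n\le3m$;
\item[$E_2$:] the pair is played at least $m/5$ times in the first $2m$ rounds;
\item[$E_3$:] item $2$ wins a strict majority of the first $n$ outcomes, for all $n\in[m/5,3m]$.
\end{itemize}
By \eqref{eq:kl} and the law of the iterated logarithm, the largest left-hand side in $E_1$ is almost surely $O(\log\log m)$. So $\Pr(E_1)\to1$.

When $\cC_t=S_t$ has two items, at least one of them has a nonempty set $\cB$. A fresh fair coin selects that item as $x_t$, and then the pair is played by (F2). On $E_1$ we have $\cC_t=S_t$ in all non-exploration rounds $t\in[m/2,2m]$. The law of large numbers for these coins gives $\Pr(E_1\setminus E_2)\to0$.

By Donsker's theorem, $\liminf_m\Pr(E_3)\ge\Pr(\min_{1/5\le s\le3}W_s>0)^2>0$, where $W$ is a standard Brownian motion. Hence $\Pr(E_1\cap E_2\cap E_3)\ge c'>0$ for large $m$.

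Round $2m+1$ explores $\{1,3\}$. On $E_1\cap E_2\cap E_3$, every later round has $\cB_2=\emptyset$, so $y_t=2$ by (F1). The pair $\{1,3\}$ is then never played again, so $\cI_3\le\alpha\log(m/2)$ and $3\in\cC_t$. Thus $\Pr(3\in\cC_t)\ge c'$ and $\Pr(x_t=3)\ge c'/3$ for $2m+2\le t\le3m$. Playing item $3$ costs at least $\frac14$, so $\E[R_T]\ge c'(m-1)/12$.

For fixed $T$ and a fixed ordering, $\E[R_T]$ is a polynomial in the entries of $\P$. Raising $\P(1,2)$ and $\P(2,3)$ by a small enough common amount therefore preserves half of this bound.

\medskip\noindent\textbf{(c)} Let $S_t=[K]$ and $\eta=T^{-2/3}$. Under the matrix $\Q$ with all entries $\frac12$, some item $b$ is played in at most $2T/K$ rounds in expectation. Let $\P$ rank $b$ first, with gap $\eta$ to every other item, and order the others with all gaps $\eta/K$. Then $d\le4\eta^2T\to0$, so the total variation distance between the two laws tends to zero by Pinsker's inequality. Under $\P$, item $b$ is therefore played in at most $(2/K+o(1))T$ rounds in expectation. With the items relabelled in the order of $\P$,
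\[
\E[R_T]\ge\Big(1-\frac2K-o(1)\Big)\eta T,\qquad
\sum_{i<j}\E[N_{ij}]\Delta(i,j)\le\Big(\frac3K+o(1)\Big)\eta T.
\]
Since $\log T=o(\eta T)$, we obtain $\lambda\ge(K-2)/3$. \qed

\end{document}
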